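\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CP}{\mathcal{P}}
\DeclareMathOperator{\conv}{conv}

\title{Approximation schemes and integrality gaps for profit-maximizing competitive facility location with limited choice rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the competitive facility location problem with limited choice rule (CFLPLCR), a company chooses among $n$ sites to maximize revenue minus fixed costs, and each customer considers at most $\gamma$ of the open facilities. This net profit is NP-hard to approximate within $n^{1-\epsilon}$, and we show that it remains so for logit utilities in $\R^3$. Our main result is that for gravity utilities and fixed $\gamma$, the net profit admits a randomized polynomial-time approximation scheme on planar networks and in metrics of bounded doubling dimension, including the Euclidean plane. Fixed costs, attractiveness, buying powers and outside options are arbitrary, and the profit margin may be arbitrarily small. For unbounded $\gamma$, which includes Huff's proportional rule, we give a quasi-polynomial scheme in doubling metrics when distances and attractiveness have quasi-polynomial range. We also determine the worst-case strength of the known linear formulations. In every metric, the lifted submodular inequalities of Chen et al.\ have integrality gap $O(\gamma)$, and no single-customer inequalities achieve a gap below $\gamma$. Without lifting the gap is $\Omega(n)$ already for $\gamma=2$, and with Benders cuts it is unbounded.
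\end{abstract}

\section{Introduction}

A company that enters a market with established competitors must decide where to open facilities, knowing that customers will divide their spending between these facilities and the competitors. Under the \emph{limited choice rule} of \citet{LinTian}, customer $i\in[m]$ considers the $\gamma_i\geq1$ best open facilities and an outside option, and spends in proportion to their utilities. If the sites in $S\subseteq[n]$ are opened, the company receives from this customer the share
\begin{equation}\label{eq:Phi}
\Phi_i(S)=\max\left\{\frac{\sum_{j\in T}u_{ij}}{u_{i0}+\sum_{j\in T}u_{ij}}: T\subseteq S,\ |T|\le\gamma_i\right\},
\end{equation}
where $u_{ij}$ is the utility of site $j$ and $u_{i0}>0$ is that of the outside option. The case $\gamma_i=1$ is the partially binary rule, and $\gamma_i\ge n$ is the proportional rule. Given buying powers $b_i>0$, fixed costs $f_j\ge0$ and an integer $p$, the \emph{competitive facility location problem with limited choice rule} is
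\begin{equation}\label{prob}\tag{CFLPLCR}
\OPT=\max_{S\subseteq[n],\ |S|\le p}\Pi(S),\qquad \Pi(S)=\sum_{i\in[m]}b_i\Phi_i(S)-\sum_{j\in S}f_j .
\end{equation}
\citet{LinTian} and \citet{Chen} study the case $p=n$.

A standard choice of utilities is the gravity model $u_{ij}=A_j/d_{ij}^\beta$ of \citet{Huff}, where $A_j$ is the attractiveness of site $j$ and $d_{ij}$ is its distance from customer $i$. \citet{Chen} solve large gravity instances to optimality, and attribute this to the quality of their linear programming (LP) bounds. Worst-case theory has offered no explanation, since for general utilities the net profit is as hard to approximate as the maximum independent set. In this paper, we show that gravity utilities make the net profit approximable and give these LP bounds a worst-case guarantee.

\subsection{Literature review}

Exact methods for the proportional rule go back to \citet{Benati}. \citet{Ljubic} used the submodular inequalities of \citet{NW} in a branch-and-cut algorithm. For the limited choice rule, \citet{LinTian} applied generalized Benders decomposition. \citet{Chen} proved that $\Phi_i$ is submodular, described the convex hull of the single-customer set for $\gamma_i=1$, and strengthened the submodular inequalities by sequential lifting. In their experiments, Benders cuts give the weakest bounds and lifted inequalities the strongest. \citet{He} also report very small LP gaps for a distance-decay model without fixed costs. Neither paper bounds the integrality gap.

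Without fixed costs, submodularity gives a $(1-1/e)$-approximation; see \citet{Dam} and \citet{He}. With fixed costs, the case $\gamma_i=1$ is the maximum facility location problem, for which a reduction from independent set excludes a ratio of $n^{1-\epsilon}$ \citep{Feige,Zuckerman}. The known guarantees therefore concern a shifted objective \citep{CFN,Ageev}, depend on the profit margins of the optimal solution \citep{Feige}, or lose a fraction of the optimal \emph{revenue} \citep{SVW}. They give no constant fraction of the optimal profit when the margin is small.

For cost minimization, facility location has a primal-dual $3$-approximation in every metric \citep{JV}. It has polynomial-time approximation schemes (PTASs) in the plane \citep{ARR}, in doubling metrics \citep{FRS,CFS} and on planar networks \citep{CPP}. The error of these schemes is a fraction of the total cost, which again can exceed the optimal profit. To our knowledge, no constant-factor guarantee for the net profit was known under gravity utilities, even for $\gamma_i=1$ in the plane.

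\subsection{Contributions}

Let $\gamma=\max_i\gamma_i$, and regard the exponent $\beta$ as fixed. For gravity utilities with arbitrary $A_j$, $f_j$, $b_i$ and $u_{i0}$, we prove the following.
\begin{itemize}
\item For fixed $\gamma$, \eqref{prob} has a randomized PTAS on planar networks and in doubling metrics (Theorem~\ref{thm:ptas}). This is our main result. For logit utilities, in contrast, the problem is $n^{1-\epsilon}$-inapproximable in $\R^3$ (Proposition~\ref{prop:logit}).
\item For arbitrary $\gamma_i$, including the proportional rule, there is a quasi-polynomial scheme in doubling metrics, provided that distances and attractiveness have quasi-polynomial range (Theorem~\ref{thm:qptas}).
\item For $p=n$ and any metric, there is a $3^\beta\gamma$-approximation, and the lifted formulation of \citet{Chen} has integrality gap at most $3^\beta(6\gamma+1)$ (Theorem~\ref{thm:gap}). The factor $\gamma$ is necessary. The Benders and unlifted formulations have no bound in terms of $\beta$ and $\gamma$ (Proposition~\ref{prop:lower}).
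\end{itemize}

The main difficulty is that the optimal profit can be a tiny difference of two large numbers, so distances cannot be rounded, even slightly. We use the fact that the optimal profit dominates the revenue that customers would generate at their \emph{runner-up} facilities. Replacing a facility by another open facility that is almost as good then costs a small fraction of the profit, as long as the revenue actually collected is counted exactly.

The schemes combine this fact with the shifting technique \citep{Baker,Chan,EJS} and known metric decompositions. The LP bound adapts the algorithm of \citet{JV} and adds an analysis of the lifting coefficients.

\subsection{Organization and Notations}

Section~\ref{sec:model} specifies the model and bounds the optimal profit from below. Section~\ref{sec:gap} studies the integrality gaps. Sections~\ref{sec:ptas} and~\ref{sec:qptas} present the two approximation schemes and do not depend on Section~\ref{sec:gap}. Section~\ref{sec:end} concludes.

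We write $[n]=\{1,\dots,n\}$ and $(a)^+=\max\{a,0\}$, and we omit the braces in $S\cup j$ and $S\setminus j$. The marginal share of site $j$ is $\rho_{ij}(S)=\Phi_i(S\cup j)-\Phi_i(S)$. When a single customer is considered, we drop the subscript $i$, and $\gamma$ then stands for $\gamma_i$. Running times count arithmetic operations and comparisons.

\section{Problem formulation}\label{sec:model}

In this section, we first state the assumption on the utilities and show that some such assumption is needed. We then prove three lemmas on which the approximation schemes rest.

\subsection{Gravity utilities}

Customers and sites form a set $V$ of points in a metric space with distance $d$. Several of them may share a location. The utilities are \emph{gravity utilities with exponent $\beta>0$} if $u_{ij}=A_jh(d_{ij})<\infty$, where $A_j>0$ and $h$ is a positive nonincreasing function with
\begin{equation}\label{eq:decay}
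h(r)\le t^\beta h(tr)\qquad\text{for all } r\ge0,\ t\ge1 .
\end{equation}
Examples are $r^{-\beta}$, $(1+r)^{-\beta}$ and $1/(1+r^\beta)$. We assume gravity utilities everywhere except in the next proposition, which is proved in Appendix~\ref{app:logit}.

\begin{proposition}\label{prop:logit}
Let $u_{ij}=e^{-\theta d_{ij}}$, where $d$ is the Euclidean distance in $\R^3$ and $\theta$ is part of the input. For every $\epsilon>0$ and every choice of the $\gamma_i$, it is NP-hard to approximate \eqref{prob} within $n^{1-\epsilon}$.
\end{proposition}

Let
\[
g(z)=\frac{z}{1+z},\qquad z_{ij}=\frac{u_{ij}}{u_{i0}},\qquad v_{ij}=g(z_{ij})=\Phi_i(\{j\}).
\]
The function $g$ is increasing and concave with $g(0)=0$. Hence it is subadditive, and $g(tz)\le tg(z)$ for $t\ge1$. Sort the numbers $z_{ij}$, $j\in S$, as $z_{(1)}\ge z_{(2)}\ge\cdots$, padded with zeros, and put
\[
U_i(S)=z_{(1)}+\dots+z_{(\gamma_i)},\qquad U'_i(S)=U_i(S)-z_{(1)},\qquad R_i(S)=z_{(\gamma_i+1)} .
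\]
Then $\Phi_i(S)=g(U_i(S))$. This function is nondecreasing and submodular \citep[Theorem~3.2]{Chen}.

\subsection{A lower bound on the optimal net profit}

Define
\[
\Lambda_i(S)=\Phi_i(S)-\sum_{j\in S}\rho_{ij}(S\setminus j),\qquad
\mu_i(S)=\max\bigl\{g(\gamma_iR_i(S)),\ g(U_i(S))\,g(U'_i(S))\bigr\}.
\]
The quantity $\mu_i(S)$ is nondecreasing in $S$ and in each $z_{ij}$. The next lemma shows that we can afford an error of $\epsilon\mu_i(O)$ in the share of every customer, where $O$ is an optimal solution.

\begin{lemma}\label{lem:surplus}
If $\Pi(O)\ge\Pi(O\setminus j)$ for all $j\in O$, then $\sum_ib_i\mu_i(O)\le\Pi(O)$.
\end{lemma}
\begin{proof}
The hypothesis says that $f_j\le\sum_ib_i\rho_{ij}(O\setminus j)$ for $j\in O$, so $\sum_ib_i\Lambda_i(O)\le\Pi(O)$. It remains to show $\mu(O)\le\Lambda(O)$ for one customer. Let $T$ consist of the $\min\{\gamma,|O|\}$ best members of $O$, and evaluate $U$, $U'$ and $R$ at $O$. Then $\rho_j(O\setminus j)$ equals $g(U)-g(U-z_j+R)$ for $j\in T$, and is zero otherwise.

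The function $a\mapsto g(U)-g(U-a)$ is convex and vanishes at $0$, so it is superadditive on $[0,U]$. Since $\sum_{j\in T}(z_j-R)=U-\gamma R$, the marginals sum to at most $g(U)-g(\gamma R)$. Thus $\Lambda(O)\ge g(\gamma R)$. Moreover, for $j\in T$,
\[
\rho_j(O\setminus j)\le g(U)-g(U-z_j)=\frac{z_j}{(1+U)(1+U-z_j)}\le\frac{z_j}{(1+U)(1+U')}.
\]
Summing gives $\Lambda(O)\ge g(U)-g(U)/(1+U')=g(U)g(U')$.
\end{proof}

\begin{definition}
A set $T\subseteq S$ is an \emph{$\eta$-shortlist of $S$ for customer $i$} if, for every $j\in S\setminus T$, at least $\gamma_i$ sites $k\in T$ satisfy $u_{ij}\le(1+\eta)u_{ik}$.
\end{definition}

\begin{lemma}\label{lem:short}
If $T$ is an $\eta$-shortlist of $S$ for $i$, then $\Phi_i(T)\ge\Phi_i(S)-\eta\mu_i(S)$.
\end{lemma}
\begin{proof}
Assume $U(T)<U(S)$, and let $\theta$ be the $\gamma$-th largest value $z_k$, $k\in T$. Some site of $S\setminus T$ has value above $\theta$, so $R(S)\ge\theta$. All sites of $S\setminus T$ have value at most $(1+\eta)\theta$. Among the $\gamma$ best sites of $S$, exchange those outside $T$ for unused ones among the $\gamma$ best sites of $T$. This shows $U(S)\le U(T)+\eta\gamma\theta$. Since $U(T)\ge\gamma\theta$, concavity gives
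\[
\Phi(S)-\Phi(T)\le g((1+\eta)\gamma\theta)-g(\gamma\theta)\le\eta g(\gamma\theta)\le\eta\mu(S).\qedhere
\]
\end{proof}

The third lemma is a standard consequence of submodularity. It allows us to give up every site with a small probability.

\begin{lemma}\label{lem:delete}
Let $\Psi$ be submodular with $\Psi(\varnothing)=0$, and let $0\le\eta\le1$. If a random set $X\subseteq O$ contains each $j\in O$ with probability at least $1-\eta$, then $\E\max_{S\subseteq X}\Psi(S)\ge(1-\eta)\Psi(O)$.
\end{lemma}
\begin{proof}
Let $\psi_j=\Psi(O\cap[j])-\Psi(O\cap[j-1])$ for $j\in O$. By submodularity, $\Psi(S)\ge\sum_{j\in S}\psi_j$ for $S\subseteq O$, with equality for $S=O$. Take $S=\{j\in X:\psi_j>0\}$.
\end{proof}

\section{Integrality gaps of the linear formulations}\label{sec:gap}

In this section, we take $p=n$ and compare the LP relaxations of the known formulations. Each of them maximizes $\sum_ib_iw_i-\sum_jf_jx_j$ over $x\in[0,1]^n$, subject to inequalities in $(w_i,x)$ that are valid for
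\[
\X_i=\bigl\{(w,x)\in\R\times\{0,1\}^n:w\le\Phi_i(\{j:x_j=1\})\bigr\}.
\]
The \emph{Benders cuts} of \citet{LinTian} are valid for the larger set of all $(w,x)\in\R\times[0,1]^n$ with $w\le g(\max\{\sum_jz_jy_j:0\le y\le x,\ \sum_jy_j\le\gamma\})$. The \emph{submodular inequalities} are, for $S\subseteq[n]$,
\begin{align}
w&\le\Phi(S)+\sum_{j\notin S}\rho_j(S)x_j-\sum_{j\in S}\rho_j([n]\setminus j)(1-x_j),\label{eq:si1}\\
w&\le\Phi(S)+\sum_{j\notin S}v_jx_j-\sum_{j\in S}\rho_j(S\setminus j)(1-x_j).\label{eq:si2}
\end{align}
The \emph{lifted formulation} of \citet{Chen} strengthens both families. We need only the lifted version of \eqref{eq:si2},
\begin{equation}\label{eq:lsi}
w\le\Phi(S)+\sum_{j\notin S}\zeta_jx_j-\sum_{j\in S}\rho_j(S\setminus j)(1-x_j).
\end{equation}
The $\zeta_j$ are computed one at a time, in any order. Each is the smallest number that makes the inequality valid when the variables not yet treated are fixed to zero. Note that the constant term of \eqref{eq:lsi} is $\Lambda(S)$.

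\begin{theorem}\label{thm:gap}
In every metric, one can compute in polynomial time a set $S$ such that
\begin{itemize}
\item[\rm(i)] $\OPT\le3^\beta\gamma\,\Pi(S)$;
\item[\rm(ii)] the LP value of the lifted formulation is at most $3^\beta(6\gamma+1)\,\Pi(S)$.
\end{itemize}
\end{theorem}

The following lower bounds are proved in Appendix~\ref{app:lower}. Together with Theorem~\ref{thm:gap}, they rank the three formulations in the order observed by \citet{Chen}.

\begin{proposition}\label{prop:lower}
Let $u_{ij}=d_{ij}^{-\beta}$, with all points on a line. The supremum of the ratio between the LP value and $\OPT$ is
\begin{itemize}
\item[\rm(i)] infinite for the Benders cuts, even if $m=n=1$;
\item[\rm(ii)] at least $n/7$ for \eqref{eq:si1}--\eqref{eq:si2}, even if $m=1$ and $\gamma=2$;
\item[\rm(iii)] at least $n\gamma/(n-1+\gamma)$, for $\gamma<n$, even if $(w_i,x)\in\conv(\X_i)$ is imposed for all $i$.
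\end{itemize}
\end{proposition}

\subsection{A primal-dual algorithm}

Consider the \emph{threshold inequalities}
\begin{equation}\label{eq:thr}
w\le\Gamma\lambda+\sum_{j\in[n]}(v_j-\lambda)^+x_j,\qquad\lambda\ge0 .
\end{equation}
They are valid for $\X$ when $\Gamma\ge\gamma$, because $\Phi(S)$ is at most the sum of the $\gamma$ largest $v_j$, $j\in S$. For $\Gamma=\gamma=1$ they amount to the compact formulation of \citet{Chen}. Choosing one threshold per customer leads to the condensed dual of \citet{Erlenkotter}. We construct a dual solution as \citet{JV} do, except that time is measured in utility and sites are selected by attractiveness.

\begin{lemma}\label{lem:pd}
One can compute in polynomial time a set $S$ and numbers $\lambda_i\ge0$ such that $\Pi(S)\ge3^{-\beta}\sum_ib_i\lambda_i$ and
\begin{equation}\label{eq:dual}
\sum_{i\in[m]}b_i(v_{ij}-\lambda_i)^+\le f_j\qquad\text{for all }j\in[n].
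\end{equation}
\end{lemma}
\begin{proof}
Let $\lambda_i=g(\tau_i/u_{i0})$, where $\tau_i$ is determined as follows. A parameter $\tau$ decreases from $\max_{i,j}u_{ij}$ to $0$, and $\tau_i=\tau$ until customer $i$ stops. Site $j$ is \emph{tight} once \eqref{eq:dual} holds with equality; let $\theta_j$ be the value of $\tau$ when this happens. Customer $i$ stops as soon as $u_{ij}\ge\tau$ for a tight site $j$, its \emph{witness}. The left-hand side of a tight constraint never grows again, so \eqref{eq:dual} holds at the end.

For finite computation, note that there are $O(mn)$ events, each given by a monotone equation in $\tau$. We describe below how to avoid solving these equations.

Say that $i$ \emph{pays for} $j$ if $u_{ij}>\tau_i$ at the end. If $j$ is tight, this implies $\tau_i\ge\theta_j$, since $i$ stops no later than $\tau=\min\{\theta_j,u_{ij}\}$. Scan the tight sites by nonincreasing attractiveness. Add $j$ to $S$ unless some customer pays both for $j$ and for a site already in $S$. By tightness,
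\[
\Pi(S)=\sum_{i\in[m]}b_i\Bigl(\Phi_i(S)-\sum_{k\in S}(v_{ik}-\lambda_i)^+\Bigr).
\]
Each customer pays for at most one site of $S$. If $i$ pays for one, its bracket is at least $\lambda_i$. Otherwise its bracket is $\Phi_i(S)$. It therefore suffices to find $k\in S$ with $u_{ik}\ge3^{-\beta}\tau_i$ whenever $\tau_i>0$, for then $v_{ik}\ge3^{-\beta}\lambda_i$.

The witness $j$ of $i$ satisfies $u_{ij}\ge\tau_i$ and $\theta_j\ge\tau_i$. If $j\in S$, we are done. If not, some customer $i'$ pays for $j$ and for a site $k\in S$ with $A_k\ge A_j$. Then $u_{i'j},u_{i'k}>\tau_{i'}\ge\theta_j\ge\tau_i$. With $r=\max\{d_{ij},d_{i'j},d_{i'k}\}$, we have $d_{ik}\le3r$, and \eqref{eq:decay} gives
\begin{equation}\label{eq:three}
u_{ik}\ge3^{-\beta}A_kh(r)\ge3^{-\beta}\min\{u_{ij},u_{i'j},u_{i'k}\}\ge3^{-\beta}\tau_i .
\end{equation}

Finally, replace each function $\tau\mapsto g(\tau/u_{i0})$ in the definition of $\lambda_i$ by its piecewise linear interpolation at $0$ and at the $mn$ utility values. The interpolation is increasing, equals $v_{ij}$ at $u_{ij}$, and lies below the original function. These are the only properties used above, and all events are now given by linear equations.
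\end{proof}

\subsection{Strength of lifted submodular inequalities}

We next show that the lifted inequalities imply \eqref{eq:thr} with $\Gamma=6\gamma+1$. Fix a customer. For $j\notin T$, let $\omega_j(T)=v_j-\rho_j(T)$ be the part of the share of $j$ that is cannibalized by $T$. It is nonnegative and nondecreasing in $T$. We use the identity
\begin{equation}\label{eq:id}
g(a)+g(b)-g(a+b)=g(a)g(b)\,\frac{2+a+b}{1+a+b},
\end{equation}
whose last factor lies in $[1,2]$.

\begin{lemma}\label{lem:omega}
Let $j\ne k$ be sites with $z_j\ge z_k$.
\begin{itemize}
\item[\rm(i)] For every $l\notin T$, $\omega_l(T)\ge v_l\Phi(T)$.
\item[\rm(ii)] If $j,k\notin T$, then $\omega_j(T)\ge\omega_k(T)$.
\item[\rm(iii)] If $j,k\in S$, then $\omega_j(S\setminus j)\ge\omega_k(S\setminus k)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from $\Phi(T\cup l)\le g(U(T)+z_l)$ and \eqref{eq:id}. For (ii), note that $U(T\cup j)\le U(T\cup k)+z_j-z_k$ and $U(T\cup k)\ge z_k$. By concavity, $\Phi(T\cup j)-\Phi(T\cup k)\le v_j-v_k$. The difference of the two sides of (iii) equals $\omega_j(T)-\omega_k(T)$ for $T=S\setminus\{j,k\}$.
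\end{proof}

\begin{lemma}\label{lem:lift}
Let $z_1\ge\dots\ge z_n$. Suppose that $(w,x)\in\R\times[0,1]^n$ satisfies \eqref{eq:lsi} for each set $S=\{r,\dots,n\}$, $r\in[n+1]$, with some lifting order. Then it satisfies \eqref{eq:thr} with $\Gamma=6\gamma+1$.
\end{lemma}
\begin{proof}
Write \eqref{eq:lsi} as $w\le\Lambda(S)+\sum_j(v_j-\delta_j)x_j$, so that $\delta_k=\omega_k(S\setminus k)$ for $k\in S$. Let $j\notin S$. Since $\zeta_j$ is minimal, the inequality is tight at a set $T_j\cup j$ with $j\notin T_j$. Subtracting the inequality at $T_j$, and at $T_j\cup k$ together with Lemma~\ref{lem:omega}(ii), we get
\begin{equation}\label{eq:tight}
\delta_j\ge\omega_j(T_j)\ge0,\qquad\text{and}\qquad\delta_j\ge\delta_k\ \text{ for all }k\in S\setminus T_j .
\end{equation}

Let $q$ be the number of sites with $v_j>\lambda$. The set $S=\{q+1,\dots,n\}$ has $\Phi(S)\le\gamma\lambda$, so its inequality implies
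\begin{equation}\label{eq:first}
w\le\gamma\lambda+\sum_{j\le q}v_jx_j .
\end{equation}
If $q\le\gamma+1$, this gives \eqref{eq:thr}. Otherwise let $r=q-\gamma\ge2$ and $S=\{r,\dots,n\}$. Then $\delta_k=v_k$ for $k\ge q$, and $\delta_r\ge\dots\ge\delta_q$ by Lemma~\ref{lem:omega}(iii). We claim that
\begin{equation}\label{eq:claim}
\delta_j\ge v_q\quad\text{and}\quad\Lambda(S)\le4\gamma\delta_j\qquad\text{for all }j<r .
\end{equation}

Let $k$ be the first index in $\{r,\dots,q-1\}$ outside $T_j$, or $k=q$ if there is none. Let $P=\{r,\dots,k-1\}\subseteq T_j$. By \eqref{eq:tight}, $\delta_j\ge\omega_j(P)$. We also have $\delta_j\ge\delta_k\ge v_q$. For $k<q$ this follows from \eqref{eq:tight}, and for $k=q$ it follows from $\omega_j(P)\ge\omega_q(P)=v_q$.

If $k=r$, then $\Lambda(S)=\Phi(S)-\sum_{l=r}^{q-1}(v_l-\delta_l)\le\gamma\delta_r\le\gamma\delta_j$. Suppose $k>r$, and let $U=U(S)$. By concavity, $\rho_l(S\setminus l)\ge g'(U)(z_l-z_q)$ for $r\le l<q$. Since $g(U)-Ug'(U)=g(U)^2$ and $z_qg'(U)\le v_q$, this gives
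\[
\Lambda(S)\le\Phi(S)^2+\gamma v_q .
\]
By subadditivity, $\Phi(S)$ is at most each of $\Phi(P)+\gamma v_k$, $\gamma v_j$ and $2\Phi(S\setminus k)$; the last bound uses $r\in S\setminus k$. Hence, by Lemma~\ref{lem:omega}(i),
\[
\Phi(S)^2\le\gamma v_j\Phi(P)+2\gamma v_k\Phi(S\setminus k)\le\gamma\delta_j+2\gamma\delta_k\le3\gamma\delta_j .
\]
This proves \eqref{eq:claim}.

Let $\theta=\min_{j<r}\delta_j>\lambda$. The inequality of $S$ now implies $w\le4\gamma\theta+\sum_{j\le q}v_jx_j-\theta\sum_{j<r}x_j$. Combining it with \eqref{eq:first}, with weights $\lambda/\theta$ and $1-\lambda/\theta$, we obtain
\[
w\le5\gamma\lambda+\sum_{j\le q}v_jx_j-\lambda\sum_{j<r}x_j\le(6\gamma+1)\lambda+\sum_{j\le q}(v_j-\lambda)x_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $S$ and $\lambda_i$ from Lemma~\ref{lem:pd}. If every $(w_i,x)$ satisfies \eqref{eq:thr}, then \eqref{eq:dual} gives
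\[
\sum_ib_iw_i-\sum_jf_jx_j\le\Gamma\sum_ib_i\lambda_i\le3^\beta\Gamma\,\Pi(S).
\]
Integral solutions satisfy \eqref{eq:thr} with $\Gamma=\gamma$. By Lemma~\ref{lem:lift}, LP solutions of the lifted formulation satisfy it with $\Gamma=6\gamma+1$.
\end{proof}

\section{An approximation scheme for bounded consideration sets}\label{sec:ptas}

In this section, we prove the main result. A \emph{planar network} is the shortest-path metric of a given connected planar graph with positive edge lengths. A metric is \emph{doubling} if every ball is covered by a fixed number of balls of half its radius. This holds in Euclidean spaces of fixed dimension. Constants in $O(\cdot)$ may depend on this number and on $\beta$.

\begin{theorem}\label{thm:ptas}
Fix $\gamma$ and $\epsilon\in(0,1/2]$. On planar networks and in doubling metrics, a randomized polynomial-time algorithm finds a set $S$ with $|S|\le p$ and $\E\,\Pi(S)\ge(1-\epsilon)\OPT$. The exponent of its running time is $\gamma\,\epsilon^{-O(1/\epsilon)}$.
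\end{theorem}

\subsection{Background on metric decompositions}

Scale the metric so that all nonzero distances in $V$ lie in $(1,2^L]$, where $L\geq1$ is polynomial in the input size. We use the geometry only through two lemmas.

\begin{lemma}[\citealp{KPR,Rao,Talwar}]\label{lem:part}
For a constant $c\ge1$, one can sample in polynomial time partitions $\CP_\ell$ of $V$, $\ell\in\mathbb Z$, such that
\begin{itemize}
\item[\rm(i)] $\CP_\ell$ refines $\CP_{\ell+1}$, its cells have diameter at most $2^\ell$, $\CP_\ell=\{V\}$ for $\ell\ge L$, and $\CP_\ell$ groups the points by location for $\ell\le0$;
\item[\rm(ii)] a given ball of radius $r$ lies in one cell of $\CP_\ell$ with probability at least $1-cr/2^\ell$;
\item[\rm(iii)] in the doubling case, each cell of $\CP_{\ell+1}$ contains at most $c$ cells of $\CP_\ell$.
\end{itemize}
\end{lemma}

For doubling metrics, see also \citet[Lemma~2.3]{CFS}. For planar networks, the cited results give for each $D$ a random partition of diameter at most $D$ that cuts a ball of radius $r$ with probability $O(r/D)$. One takes for $\CP_\ell$ the common refinement of such partitions for $D=2^\ell,\dots,2^{L-1}$. We call $\ell$ the \emph{level} of a cell of $\CP_\ell$, and treat cells of different levels as different.

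The second lemma is derived in Appendix~\ref{app:hub} from the shortcut partitions of \citet{Chang}.

\begin{lemma}\label{lem:hub}
Let $Q\subseteq V$ have diameter at most $D$, and let $\delta\in(0,1/2]$. One can compute in polynomial time a tree, a node $\tau(a)$ for each $a\in Q$, and for each node $\tau$ a set $H_\tau$ of at most $\kappa(\delta)=\delta^{-O(1)}$ points of the metric space, called \emph{hubs}, such that
\begin{itemize}
\item[\rm(i)] for each hub $y$, the nodes $\tau$ with $y\in H_\tau$ form a subtree;
\item[\rm(ii)] for all $a,a'\in Q$, some $y\in H_{\tau(a)}\cap H_{\tau(a')}$ satisfies $d(a,y)+d(y,a')\le d(a,a')+\delta D$.
\end{itemize}
\end{lemma}

\subsection{The algorithm}

Let $\eta=\epsilon/5$. Choose in turn the smallest positive integers $t$, $s$ and $\sigma$ with
\begin{equation}\label{eq:par}
(1+2/t)^\beta\le1+\eta,\qquad2^s\ge\max\{c(t+1)/\eta,\ 8t+16\},\qquad\sigma\ge2s/\eta,
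\end{equation}
and put $K=2\gamma+\gamma(2^\sigma+2)\,\kappa(2^{-\sigma})=\gamma\,\epsilon^{-O(1/\epsilon)}$. By \eqref{eq:decay},
\begin{equation}\label{eq:dom}
A_k\ge A_j\ \text{ and }\ d_{ik}\le(1+2/t)d_{ij}\quad\text{imply}\quad u_{ij}\le(1+\eta)u_{ik}.
\end{equation}

Sample the partitions of Lemma~\ref{lem:part}. Independently, \emph{mark} the levels in a uniformly random residue class modulo $\sigma$. In the rest of this section, we use only the cells of marked levels, from the largest negative marked level (the \emph{bottom}) to the smallest marked level that is at least $L$ (the \emph{top}).

We build a rooted tree $\CT$. It has one node for each cell, and its root is the top cell $V$. For each cell $Q$ of level $\ell+\sigma$ above the bottom, apply Lemma~\ref{lem:hub} with $D=2^{\ell+\sigma}$ and $\delta=2^{-\sigma}$. Root the resulting tree $\CT_Q$ arbitrarily and attach it below $Q$. For each cell $Q'\subseteq Q$ of level $\ell$, pick a point $a\in Q'$ and attach $Q'$ below the node $\tau(a)$ of $\CT_Q$. The tree $\CT$ has polynomial size. Let $Q_i$ denote the bottom cell that contains customer $i$.

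A \emph{plan} assigns a list $G_\tau$ of at most $K$ sites to each node $\tau$ of $\CT$. Site $j$ is \emph{charged} $f_j$ at every node whose list contains $j$ while the list of its parent does not; at the root, all listed sites are charged. A plan is \emph{feasible} if it makes at most $p$ charges. Its \emph{value} is $\sum_ib_i\Phi_i(G_{Q_i})$ minus the sum of the charges.

The algorithm computes a feasible plan of maximum value by dynamic programming over $\CT$. A state consists of a node, its list, and the number of charges below it, and the children of a node are combined one at a time. This takes $n^{O(K)}$ times a polynomial. The output $S$ is the union of all lists. Each site of $S$ is charged at least once, so $|S|\le p$, and $\Pi(S)$ is at least the value of the plan. No distance or utility has been rounded.

\subsection{Existence of a near-optimal plan}

Let $O$ be an optimal solution of minimum cardinality. It has at most $\gamma$ sites at any location, since otherwise the least attractive one could be closed. We first assign to each site of $O$ a zone outside which it is not needed. A similar pruning is used for weighted Voronoi diagrams by \citet{HarPeled}.

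Put $O_\ell=O$ for $\ell\le0$. For $\ell\ge0$, obtain $O_{\ell+1}$ by scanning $O_\ell$ by nonincreasing attractiveness, and keeping a site unless $\gamma$ sites already kept lie within distance $2^\ell$ of it. These sets have two properties.
\begin{itemize}
\item[(A)] For every $\ell$, a set of diameter at most $2^{\ell-1}$ contains at most $\gamma$ sites of $O_\ell$.
\item[(B)] For every $j\in O\setminus O_\ell$, there are $\gamma$ sites $k\in O_\ell$ with $A_k\ge A_j$ and $d(j,k)\le2^\ell$.
\end{itemize}
Property (A) is immediate. For (B), use induction and let $j\in O\setminus O_{\ell+1}$. If $j\in O_\ell$, the scan provides the sites. Otherwise consider the $\gamma$ sites given by (B) at level $\ell$. Either they all belong to $O_{\ell+1}$, or one of them was discarded in favor of $\gamma$ sites, which lie within $2^{\ell+1}$ of $j$.

The \emph{rank} of $j\in O$ is $r_j=\max\{\ell\le L:j\in O_\ell\}\ge0$. Its \emph{zone} $Z_j\subseteq V$ is the ball of radius $(t+1)2^{r_j}$ around $j$. Let $T_i=\{j\in O:i\in Z_j\}$. For $S\subseteq O$, define the profit earned within the zones,
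\[
\Pi'(S)=\sum_{i\in[m]}b_i\Phi_i(S\cap T_i)-\sum_{j\in S}f_j .
\]
This function is submodular and does not depend on the random choices.

\begin{lemma}\label{lem:zone}
$\Pi'(O)\ge(1-\eta)\OPT$.
\end{lemma}
\begin{proof}
Let $j\in O\setminus T_i$, and let $\ell$ be the smallest integer with $d_{ij}\le t2^\ell$. Then $r_j<\ell\le L$, so $j\notin O_\ell$. The $\gamma$ sites $k$ given by (B) satisfy $r_k\ge\ell$ and $d_{ik}\le d_{ij}+2^\ell\le(t+1)2^\ell$, so they lie in $T_i$. As $2^\ell<2d_{ij}/t$, they also satisfy the hypothesis of \eqref{eq:dom}. Hence $T_i$ is an $\eta$-shortlist of $O$ for $i$. Now apply Lemmas~\ref{lem:short} and~\ref{lem:surplus}.
\end{proof}

A site $j\in O$ \emph{survives} if no marked level $\ell$ satisfies $|\ell-r_j|<s$, and $Z_j$ lies in one cell of the smallest marked level above $r_j$. That cell is the \emph{home} of $j$. By \eqref{eq:par} and Lemma~\ref{lem:part}(ii), a site fails to survive with probability at most
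\begin{equation}\label{eq:fail}
2s/\sigma+c(t+1)2^{-s}\le2\eta .
\end{equation}

\begin{lemma}\label{lem:plan}
For every set $S$ of surviving sites, there is a feasible plan of value at least $\Pi'(S)-2\eta\,\OPT$.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $Q$ be a cell of level $\ell+\sigma$ above the bottom. Let $S_Q$ be the set of sites in $S$ with home $Q$, so that $S_Q\subseteq Q\cap O_{\ell+s}$. For a hub $y$ of $\CT_Q$ and an integer $0\le q\le2^\sigma+1$, let $N(y,q)$ consist of the $\gamma$ most attractive sites in
\[
\{j\in S_Q:\ y\in H_{\tau(j)},\ d(j,y)\le q2^\ell\},
\]
or of all of them if there are fewer. For a node $\tau$ of $\CT_Q$, let $E_\tau$ be the union of the sets $N(y,q)$ over $y\in H_\tau$ and all $q$.

We define the lists from the root down. The list of the root is empty. A node $\tau$ of $\CT_Q$ receives $G_\tau=G_Q\cup E_\tau$. Now let $Q'$ be a cell of level $\ell$ attached below $\tau$. Call $j$ \emph{near} $Q'$ if $d(j,Q')\le t2^\ell$, and \emph{far} otherwise. For a far site, put
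\[
\underline u_j(Q')=A_j\,h\Bigl(\max_{a\in Q'}d(a,j)\Bigr).
\]
The list $G_{Q'}$ consists of all near sites of $G_\tau$ and of the $\gamma$ far sites of $G_\tau$ with the largest $\underline u_j(Q')$, or all far sites if there are fewer.

\emph{Feasibility.} All sites of $G_\tau$ have their home at $Q$ or above, so they belong to $O_{\ell+s}$. Those near $Q'$ form a set of diameter at most $(2t+1)2^\ell\le2^{\ell+s-1}$. By (A), there are at most $\gamma$ of them. Thus the list of every cell has at most $2\gamma$ sites, and every list has at most $K$.

For $j\in S_Q$, the nodes $\tau$ with $j\in E_\tau$ form a union of hub subtrees, each of which contains $\tau(j)$. This union is connected or empty. Outside $\CT_Q$, site $j$ enters a list only by inheritance from the parent. Hence $j$ is charged at most once, and there are at most $|S|\le p$ charges.

\emph{Loss at the hubs.} Fix a customer $i$. Let $X_i$ be the union of the sets $S_Q$ over the cells $Q\ni i$. Since every zone lies in its home, $S\cap T_i\subseteq X_i$. Let $Y_i\subseteq X_i$ be the union of the sets $E_\tau$, where $\tau$ ranges over the parents of the cells containing $i$. We show that $Y_i$ is an $\eta$-shortlist of $X_i$ for $i$.

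Let $i\in Q'\subseteq Q$ with levels $\ell$ and $\ell+\sigma$, let $\tau=\tau(a)$ with $a\in Q'$ be the parent of $Q'$, and let $j\in S_Q\setminus E_\tau$. By Lemma~\ref{lem:hub}(ii), some $y\in H_{\tau(j)}\cap H_\tau$ satisfies $d(j,y)+d(y,a)\le d(j,a)+2^\ell$. Since $d(a,i)\le2^\ell$,
\[
d(j,y)+d(y,i)\le d_{ij}+3\cdot2^\ell,\qquad q:=\lceil d(j,y)/2^\ell\rceil\le2^\sigma+1 .
\]
Site $j$ was a candidate for $N(y,q)$ and was not chosen. So $N(y,q)\subseteq E_\tau$ consists of $\gamma$ sites $k$ with $A_k\ge A_j$ and $d_{ik}\le d_{ij}+4\cdot2^\ell$. Together with $j$, these are $\gamma+1$ sites of $O_{\ell+s}$. By (A), $2(d_{ij}+4\cdot2^\ell)>2^{\ell+s-1}$, and so $d_{ij}>2t2^\ell$ by \eqref{eq:par}. Therefore $d_{ik}\le(1+2/t)d_{ij}$, and \eqref{eq:dom} applies.

\emph{Loss at the cells.} We show that $G_{Q_i}\subseteq Y_i$ is an $\eta$-shortlist of $Y_i$ for $i$. A site $j\in Y_i\setminus G_{Q_i}$ was discarded as a far site at some cell $Q'\ni i$. Since $j$ is far, $\max_{a\in Q'}d(a,j)\le(1+1/t)d_{ij}$, and thus $u_{ij}\le(1+\eta)\underline u_j(Q')$.

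The list $G_{Q'}$ contains $\gamma$ far sites $k$ with $\underline u_k(Q')\ge\underline u_j(Q')$. On passing to a subcell, a far site stays far and $\underline u_k$ does not decrease. By induction, the list of every cell $Q''$ below $Q'$ contains $\gamma$ far sites $k$ with $\underline u_k(Q'')\ge\underline u_j(Q')$. At $Q''=Q_i$, these sites satisfy $u_{ik}\ge\underline u_j(Q')\ge u_{ij}/(1+\eta)$, as required.

\emph{Value.} Applying Lemma~\ref{lem:short} twice, and using $Y_i\subseteq X_i\subseteq O$, we get
\[
\Phi_i(G_{Q_i})\ge\Phi_i(X_i)-2\eta\mu_i(O)\ge\Phi_i(S\cap T_i)-2\eta\mu_i(O).
\]
The charges total at most $\sum_{j\in S}f_j$. Lemma~\ref{lem:surplus} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Let $S$ maximize $\Pi'$ over all sets of surviving sites. By \eqref{eq:fail} and Lemmas~\ref{lem:delete} and~\ref{lem:zone}, $\E\,\Pi'(S)\ge(1-2\eta)(1-\eta)\OPT$. By Lemma~\ref{lem:plan}, the best feasible plan has expected value at least $(1-5\eta)\OPT=(1-\epsilon)\OPT$.
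\end{proof}

\begin{remark}
Unless $\mathrm P=\mathrm{NP}$, there is no fully polynomial scheme on planar networks and no PTAS in general metrics. Take a connected graph with edges of length $2$, a site at each vertex and a customer at the midpoint of each edge. Let $u_{ij}=d_{ij}^{-2}$, $\gamma_i=b_i=u_{i0}=1$, $f_j=1/5$ and $p=n$. A covered edge yields $1/2$ and an uncovered edge at most $1/10$, so every solution can be extended to a vertex cover without loss. A vertex cover $S$ has profit $m/2-|S|/5$. Vertex cover is NP-hard on planar graphs \citep{GJS} and APX-hard on cubic graphs \citep{Alimonti}.
\end{remark}

\section{An approximation scheme for arbitrary consideration sets}\label{sec:qptas}

In this section, we allow arbitrary $\gamma_i$. Short lists no longer suffice, because a customer may use many facilities. Instead, we count the part of the revenue that is sensitive to rounding exactly at the sites, and round only the remainder. Let $\Delta\ge2$ bound the ratio of any two nonzero distances in $V$ and the ratio of any two values $A_j$. We may take $L=O(\log\Delta)$.

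\begin{theorem}\label{thm:qptas}
Let $\epsilon\in(0,1/2]$. In doubling metrics and for arbitrary $\gamma_i$, a randomized algorithm finds a set $S$ with $|S|\le p$ and $\E\,\Pi(S)\ge(1-\epsilon)\OPT$ in time $(m+n)^{(\epsilon^{-1}\log_2\Delta)^{O(1)}}$.
\end{theorem}

\subsection{Grouping the sites}

Let $\eta=\epsilon/2$ and $\alpha=\eta/(cL)$, and sample the partitions of Lemma~\ref{lem:part}. We now use all levels $0,\dots,L$. As in \citet{MN}, we require padding at every level: site $j$ is deleted unless, for all $0\le\ell<L$, the ball of radius $\alpha2^\ell$ around $j$ lies in one cell of $\CP_\ell$. Each site is deleted with probability at most $\eta$. Let $O$ be optimal for the remaining instance. By Lemma~\ref{lem:delete},
\begin{equation}\label{eq:pad}
\E\,\Pi(O)\ge(1-\eta)\OPT .
\end{equation}

Let $Q$ be a cell of level $\ell$, and let $s\ge1$ be an integer. Two remaining sites of $Q$ belong to the same \emph{$s$-group of $Q$} if they lie in the same cell of $\CP_{\ell-s}$ and have the same value $\lfloor2^s\log_2A_j\rfloor$. There are at most $c^s(2^s\log_2\Delta+2)$ such groups.

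Customer $i$ \emph{sees} all $s$-groups of its cell of level $0$. For each $\ell\ge1$, it also sees those $s$-groups of its cell of level $\ell$ that lie outside its cell of level $\ell-1$. The groups seen by $i$ partition the remaining sites. A group seen at level $\ell\ge1$ has diameter at most $2^{\ell-s}$, and its sites are farther than $\alpha2^{\ell-1}$ from $i$. So within any $s$-group seen by $i$, the values $z_{ij}$ differ by a factor of at most
\[
1+\delta_s:=2^{2^{-s}}(1+2^{1-s}/\alpha)^\beta .
\]
Take the smallest $s_0$ with $\delta_{s_0}\le1$, and call the $s_0$-groups \emph{coarse}. A customer sees at most $B=(L+1)c^{s_0}(2^{s_0}\log_2\Delta+2)$ of them. Take the smallest $s_1\ge s_0$ with $\delta:=\delta_{s_1}\le\eta/(112B)$, and call the $s_1$-groups \emph{fine}. The fine groups of a cell refine its coarse groups, and there are $(\epsilon^{-1}\log_2\Delta)^{O(1)}$ of them.

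\subsection{A surrogate for the net profit}

Fix a customer and a set $S$ of remaining sites. All groups in this subsection are groups seen by this customer. A coarse group $J$ is \emph{light} if
\[
|S\cap J|\le\gamma\qquad\text{and}\qquad(|S\cap J|-1)\max_{j\in J}z_j\le1 .
\]
Let $W$ be the set of sites of $S$ in light groups. For $y\in\R_+^S$, define $U(y)$, $U'(y)$, $R(y)$ and $\mu(y)$ as in Section~\ref{sec:model}, with $y$ in place of $z=(z_j)_{j\in S}$. Put
\[
F(y)=g(U(y))-\sum_{j\in W}g(y_j),\qquad\text{so that}\qquad\Phi(S)=\sum_{j\in W}v_j+F(z).
\]
Let $\underline z_j$ be the smallest value $z_k$ in the fine group of $j$.

\begin{lemma}\label{lem:sens}
$|F(z)-F(\underline z)|\le\frac\eta2\,\mu(\underline z)$.
\end{lemma}
\begin{proof}
The segment from $\underline z$ to $z$ splits into finitely many pieces on which the order of the coordinates is constant. On one piece, let $T$ index the $\min\{\gamma,|S|\}$ largest coordinates, and differentiate $F$ with $T$ fixed. We claim that at every point $y$ of the piece,
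\begin{equation}\label{eq:grad}
\sum_{j\in S}y_j|\partial_jF(y)|\le14B\mu(y).
\end{equation}
We use three facts. Coordinates in one coarse group $J$ lie between $\frac12\max_{j\in J}z_j$ and $\max_{j\in J}z_j$. A light group $J$ has $\sum_{j\in S\cap J}g(y_j)\le2$. Finally, $\min\{a,b\}\le(b+1)g(a)$ for $a,b\ge0$. There are three kinds of nonzero terms in \eqref{eq:grad}.
\begin{itemize}
\item[(i)] $j\in W\cap T$. The term is $y_j(g'(y_j)-g'(U))\le2g(y_j)(U-y_j)/(1+U)$. For the largest coordinate, this is at most $2g(U)g(U')$. The other terms sum to at most $2g(U)\min\{U',2B\}$. The total is at most $(4B+4)\mu(y)$.
\item[(ii)] $j\in W\setminus T$. The term is at most $g(y_j)$, and $y_j\le R$. Each light group contributes at most $\min\{\gamma R,2\}\le3g(\gamma R)$. The total is at most $3B\mu(y)$.
\item[(iii)] $j\in T\setminus W$. The total is $Yg'(U)$, where $Y=\sum_{j\in T\setminus W}y_j\le U$. Suppose that some coarse group $J$ with $|S\cap J|\le\gamma$ is not light. Then $U'\ge1/2$, so $\mu(y)\ge1/9$ and $Yg'(U)\le1/4\le3\mu(y)$. Otherwise every $j\in T\setminus W$ lies in a coarse group with more than $\gamma$ sites of $S$, so $y_j\le2R$. Then $Yg'(U)\le g(Y)\le2g(\gamma R)\le2\mu(y)$.
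\end{itemize}
The three totals add up to at most $(7B+7)\mu(y)$, which proves \eqref{eq:grad}. On the segment, $0\le z_j-\underline z_j\le\delta y_j$ and $\mu(y)\le(1+\delta)^2\mu(\underline z)\le4\mu(\underline z)$. Integrating gives $|F(z)-F(\underline z)|\le56B\delta\,\mu(\underline z)\le\frac\eta2\mu(\underline z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qptas}]
For each customer, let
\[
\widetilde\Phi(S)=\sum_{j\in W}v_j+\Bigl(F(\underline z)-\frac\eta2\mu(\underline z)\Bigr),
\]
and let $\widetilde\Pi$ be the net profit with $\widetilde\Phi_i$ in place of $\Phi_i$. Lemma~\ref{lem:sens} gives $\Phi_i-\eta\mu_i\le\widetilde\Phi_i\le\Phi_i$. By Lemma~\ref{lem:surplus}, a feasible maximizer $S$ of $\widetilde\Pi$ satisfies $\Pi(S)\ge\widetilde\Pi(O)\ge(1-\eta)\Pi(O)$. In view of \eqref{eq:pad}, it remains to maximize $\widetilde\Pi$ exactly.

The \emph{profile} of a cell records the number of open sites in each of its fine groups. The bracket in $\widetilde\Phi_i(S)$ is determined by the profiles of the $L+1$ cells containing $i$. The rest of $\widetilde\Pi(S)$ is
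\[
\sum_{j\in S}\Bigl(\sum_{i:\,j\in W_i}b_iv_{ij}-f_j\Bigr).
\]
Whether an open site $j$ lies in $W_i$ depends only on the number of open sites in one coarse group containing $j$. Hence the weight of $j$ in this sum is determined by the profiles of the cells containing $j$.

We use a dynamic program whose state is a cell together with the profiles of that cell and all its ancestors. At level $0$, the brackets of the customers and the weights of the sites in the cell are known. We open the prescribed number of sites of largest weight in each fine group. At a higher level, each fine group is a union of fine groups of a single child. So the children can be optimized independently, each over the profiles consistent with that of the parent. At the root, we allow the profiles with at most $p$ open sites. Each cell has $(n+1)^{(\epsilon^{-1}\log_2\Delta)^{O(1)}}$ states, which gives the running time.
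\end{proof}

\section{Conclusions}\label{sec:end}

We have shown that the approximability of the net profit in competitive location depends on the form of the distance decay. With logit utilities, the problem is as hard as independent set in three dimensions. With gravity utilities and bounded consideration sets, it has a PTAS on planar networks and in doubling metrics. Without a cardinality constraint, it also has a constant-factor approximation in every metric, and the lifted submodular inequalities have integrality gap $\Theta(\gamma)$. These are worst-case statements: the gap bound is far above the gaps observed by \citet{Chen}, and the schemes are not designed to compete with branch-and-cut. For the proportional rule, our scheme is only quasi-polynomial. It remains open whether the net profit under that rule admits a PTAS in the plane, or a constant-factor approximation in general metrics.

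\appendix

\section{Proof of Proposition~\ref{prop:logit}}\label{app:logit}

We realize the reduction from independent set \citep{Feige} geometrically, using the classical fact that points on the moment curve are pairwise Voronoi neighbors. Take a graph on $[n]$ without isolated vertices, and place site $j$ at $P(j)$, where $P(t)=(t,t^2,t^3)$. For an edge $jk$, consider the polynomial
\[
(t-j)^2(t-k)^2\bigl(t^2+2(j+k)t+3(j+k)^2-2jk+1\bigr).
\]
Its terms of degree at least four are $t^6+t^4$. It therefore equals $\|P(t)-a\|^2-r^2$ for a center $a\in\R^3$ and a radius $r$ of magnitude $n^{O(1)}$. It vanishes at $j$ and $k$, and is at least $1$ at the other points of $[n]$. So sites $j$ and $k$ are at distance $r$ from $a$, and all others are at distance at least $r+n^{-O(1)}$.

Put a customer $i$ at $a$, with $b_i=1$ and $u_{i0}=n^{-5}e^{-\theta r}$. For a suitable common $\theta=n^{O(1)}$, we have $z_{ij}=z_{ik}=n^5$, and $z_{il}\le n^{-5}$ for all other $l$. Whatever $\gamma_i$ is, $\Phi_i(S)$ is then within $n^{-4}$ of $1$ if $S$ meets $\{j,k\}$, and within $n^{-4}$ of $0$ otherwise.

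Let $f_j=\deg(j)-1$ and $p=n$. Then $\Pi(S)$ is within $n^{-2}$ of $|S|-e(S)$, where $e(S)$ counts the edges inside $S$. Polynomially many digits of the utilities suffice for this accuracy. Every $S$ contains an independent set of size at least $|S|-e(S)$, so the maximum of $|S|-e(S)$ is the independence number. This number is NP-hard to approximate within $n^{1-\epsilon}$ for every $\epsilon>0$ \citep{Zuckerman}. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

In all three instances, $b_i=1$ and $f_j=\sum_iv_{ij}-\pi$ for a small $\pi>0$. Thus every site alone earns $\pi$. By Lemma~\ref{lem:omega}(i), adding $j$ to a set $S$ increases the profit by at most
\begin{equation}\label{eq:add}
\pi-\sum_{i\in[m]}v_{ij}\Phi_i(S).
\end{equation}

(i) Let $m=n=1$ and $z_{11}=1$, so that $\OPT=\pi$. The point $(w,x)=(1/3,1/2)$ satisfies all Benders cuts and has value above $1/12$. Let $\pi\to0$.

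(ii) We may assume $n\ge7$. Place the sites so that $v_j=n^{-j}$, and let $\pi=n^{-2n}$. By \eqref{eq:add}, $\OPT=\pi$. Write any inequality \eqref{eq:si1} or \eqref{eq:si2} as $w\le c_0+\sum_j(v_j-\delta_j)x_j$. Validity at the set $\{j\}$ gives $\delta_j\le c_0$. We show that $\sum_j\delta_j\le7c_0$. Then $x_j=1/7$ and $w=\sum_jv_j/7$ form a feasible solution of value $n\pi/7$. Note that a sum of distinct $v_j$ is at most twice its largest term.

In \eqref{eq:si2}, $\delta_j=0$ for $j\notin S$, and $\delta_j=v_j$ for all but the two best sites of $S$. Hence $\sum_j\delta_j\le4c_0$.

In \eqref{eq:si1}, it suffices to consider $|S|\le2$ \citep[Proposition~3.6]{Chen}. The case $S=\varnothing$ is trivial, so let $a=\min S$. For $j\notin S$, we have $v_av_j\le\omega_j(S)=\delta_j\le c_0$, and therefore $\sum_{j\notin S}v_av_j\le2c_0$.
\begin{itemize}
\item If $S=\{a\}$, then $\delta_j\le2v_av_j$ for $j\ne a$ by \eqref{eq:id}. The sum is at most $5c_0$.
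\item If $S=\{a,b\}$ with $a<b\le3$, then $\delta_j=v_j$ for $j\ge4$. The sum is at most $5c_0$.
\item If $S=\{a,b\}$ with $a<b$ and $b\ge4$, then $\delta_j\le v_j+v_a+v_b-g(z_a+z_j)\le v_b+2v_av_j$ for $j\notin S$. By Lemma~\ref{lem:omega}(iii), $c_0\ge\delta_a=\omega_a([n]\setminus a)\ge v_{\max\{a,3\}}\ge nv_b$. The sum is at most $2c_0+c_0+4c_0$.
\end{itemize}

(iii) Fix $n$ and $\gamma_i=\gamma$, and let $\xi\to0$. Put site $j$ at position $j$ and customer $i\in[n]$ at position $i+\xi$, with $u_{i0}=\xi^{-\beta}$. Then $v_{ii}=1/2$, and $v_{ij}=\Theta(\xi^\beta)$ for $j\ne i$. With $\pi=\xi^{3\beta/2}$, the bound \eqref{eq:add} is negative for nonempty $S$, so $\OPT=\pi$.

Let $\bar x=\gamma/(n-1+\gamma)$. For customer $i$, take the set $\{i\}$ with probability $\bar x$, and otherwise a uniformly random $\gamma$-subset of $[n]\setminus i$. Every site is chosen with probability $\bar x$. By \eqref{eq:id}, the expected share is $w_i=\bar x\sum_jv_{ij}-O(\xi^{2\beta})$. With $x=(\bar x,\dots,\bar x)$, we have $(w_i,x)\in\conv(\X_i)$ for all $i$. The value of this solution is $n\bar x\pi-O(\xi^{2\beta})=(n\bar x-o(1))\pi$. \qed

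\section{Proof of Lemma~\ref{lem:hub}}\label{app:hub}

In a doubling metric, take a single node. Its hubs are a maximal subset of $Q$ with pairwise distances above $\delta D/2$. There are $\delta^{-O(1)}$ of them, and a hub closest to $a$ satisfies (ii).

In a planar network, let $G$ be the subgraph induced by the vertices within distance $2D$ of a fixed point of $Q$. It has diameter at most $4D$ and contains all shortest paths between points of $Q$. We use three results, each with a polynomial-time construction.
\begin{itemize}
\item[(a)] $G$ has a partition into connected clusters of diameter at most $\delta D/2$ with the following property, where $\check G$ is obtained by contracting the clusters and $q=O(1/\delta)$. The clusters of any two vertices are joined in $\check G$ by a path of at most $q$ edges, all of whose clusters meet one shortest path between the two vertices \citep[Theorem~1.2]{Chang}.
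\item[(b)] A planar graph of diameter at most $q$ has a tree decomposition with bags of size $O(q)$ \citep{RS}.
\item[(c)] The vertices of a planar graph can be ordered so that $|M(C)|=O(q^3)$ for every vertex $C$. Here $M(C)$ is the set of vertices $C'$ joined to $C$ by a path of at most $q$ edges on which $C'$ is the smallest vertex \citep{Heuvel}.
\end{itemize}
Result (c) bounds the weak coloring numbers; see \citet{Dvorak} for a related use of sparsity in problems with distance constraints.

Apply (b) and (c) to the planar graph $\check G$, and fix a representative vertex in each cluster. Use the tree of the decomposition in (b). Let $H_\tau$ consist of the representatives of the clusters in $\bigcup_CM(C)$, where $C$ ranges over the bag of $\tau$. Then $|H_\tau|=O(q^4)$. Let $\tau(a)$ be any node whose bag contains the cluster of $a$.

For a cluster $C'$, the set $\{C:C'\in M(C)\}$ is connected in $\check G$, because it contains every path that witnesses membership in it. The bags that meet a connected set form a subtree, which proves (i). For (ii), take the path given by (a) for $a$ and $a'$. Its smallest cluster belongs to $M(C)$ for both end clusters $C$, so its representative $y$ lies in $H_{\tau(a)}\cap H_{\tau(a')}$. This cluster meets a shortest path from $a$ to $a'$ and has diameter at most $\delta D/2$. Hence $d(a,y)+d(y,a')\le d(a,a')+\delta D$. \qed

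\end{document}
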